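# Minimax Rates for Count Multiplicative Error Models with an Unknown Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a count multiplicative error model (CMEM), the variance $\sigma^2$ of the innovations $\epsilon_t$ is estimated at rate $n^{-1/2}$ once the multiplicative operator has been specified. We study what remains possible without this specification. We consider stationary INGARCH$(1,1)$-CMEMs whose innovations have moments of all orders. The compounding operator is unknown, except that its counting series is Lipschitz in the mean and has a $2\gamma$-th central moment of at most Poisson order. If $E[(a_1\epsilon_t+b_1)^\kappa]=1$ for some $\kappa>1$, an explicit estimator of $\sigma^2$ attains the rate $n^{-\gamma/(2\gamma+\kappa)}$. We prove a matching lower bound, which is valid even if the regression parameters are known. It holds for Poisson innovations and other regular distributions with full support. It also holds for innovations with known support $\{0,\ldots,L\}$ whose generating function has a critical point outside the closed unit disc. If instead all critical points lie in the open disc, the rate $n^{-1/2}$ is attainable. For three-point innovations, the two regimes are separated by $\sigma^2=1/2$.

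**Key words:** Count time series; compounding operator; INGARCH models; minimax lower bound; semi-parametric estimation.

## 1 Introduction

A multiplicative error model (Engle, 2002) writes a positive observation as its conditional mean times an innovation with mean one. Weiß and Zhu (2024) carried this construction over to counts by replacing the product with an integer-valued random operator. With a compounding operator and the INGARCH$(1,1)$ recursion of Ferland et al. (2006), their CMEM is

$$
X_t=\sum_{j=1}^{\epsilon_t}Z_{tj},\qquad M_t=a_0+a_1X_{t-1}+b_1M_{t-1}. \tag{1.1}
$$

The innovations $\epsilon_t$ are i.i.d. counts with mean one and variance $\sigma^2$. Given the past $\mathcal F_{t-1}$, the counting series $(Z_{tj})_j$ is i.i.d. with mean $M_t$ and variance $\nu(M_t)$, and it is independent of $\epsilon_t$. Hence $V[X_t\mid\mathcal F_{t-1}]=\nu(M_t)+\sigma^2M_t^2$.

The estimators of Weiß and Zhu leave the distribution of $\epsilon_t$ open, but they need the operator. Their simulations show that a wrong operator hardly affects the estimates of $\theta=(a_0,a_1,b_1)$, whereas the estimate of $\sigma^2$ has a persistent bias. For $\sigma^2=0.4$, confusing the Poisson and binomial operators gives mean estimates of about $0.56$ and $0.25$ (their Tables S.7 and S.8). For their disease counts, the two operators lead to $0.063$ and $0.115$. This raises the question whether the operator can be left unspecified as well, without losing the rate $n^{-1/2}$.

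In this article, we show that in general it cannot, and we find the exact loss. The operator ranges over a nonparametric class, defined in Section 2 by a Lipschitz condition and a moment condition of order $2\gamma\ge2$. The innovations have moments of all orders and probability generating function (pgf) $G$. Suppose that $E[(a_1\epsilon_t+b_1)^\kappa]=1$ for some $\kappa>1$. Then:

* The variance $\sigma^2$ can be estimated at rate $n^{-\gamma/(2\gamma+\kappa)}$ without knowing $\kappa$ (Theorem 4.2).
* This rate is optimal if $\epsilon_t$ has full support and satisfies a mild summability condition. It is also optimal if the support is known to be $\{0,\ldots,L\}$ and $G'$ has a zero outside the closed unit disc (Theorem 3.3 and Corollary 4.3).
* If the support is known to be $\{0,\ldots,L\}$ and all zeros of $G'$ lie in the open unit disc, the rate $n^{-1/2}$ is attainable (Theorem 4.5).

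Earlier semi-parametric methods for counts either concern the conditional mean (Ahmad and Francq, 2016; Aknouche and Francq, 2023) or estimate the innovations' distribution for a given operator (Drost et al., 2009). Armillotta and Gorgi (2024) test the dispersion of a thinning operator through a parametric pseudo-variance. In decompounding, the distribution of the summands is recovered from i.i.d. random sums whose number of terms is Poisson (Buchmann and Grübel, 2003) or has a known distribution (Bøgsted and Pitts, 2010; Belomestny et al., 2024). There, zeros of $G'$ obstruct the inversion of $G$. Our slow rate is an instance of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010), and its exponent comes from a trade-off like that of Hall and Welsh (1984). We are not aware of earlier minimax results for CMEMs with an unknown operator.

Section 2 defines the model class and studies the large values of $M_t$. The lower bound is proved in Section 3, and the estimators are constructed in Section 4. Section 5 treats the simulation designs of Weiß and Zhu, and Section 6 lists open problems.

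## 2 CMEMs with an Unknown Compounding Operator

We identify a count distribution with its pgf. An operator is then a family $H=(H_m)_{m>0}$, where $H_m$ has mean $m$, and the conditional pgf of $X_t$ is $G\circ H_{M_t}$. Throughout, $\sigma^2>0$ and all moments of $\epsilon_t$ are finite. We write $p_l=P(\epsilon_t=l)$. Note that $p_0>0$, because $E[\epsilon_t]=1$.

Let $\|\cdot\|_u$ be the $L^u$-norm, and let $d_W$ be the $L^1$-Wasserstein distance. Fix $\gamma\ge1$, $\lambda>1$ and $\tau>0$. The class $\mathcal H$ consists of all operators such that, for all $m,m'>0$ and $Z\sim H_m$,

$$
\|Z-m\|_{2\gamma}\le\tau\sqrt{1+m}, \tag{2.1}
$$

$$
d_W(H_m,H_{m'})\le\lambda\,|m-m'|. \tag{2.2}
$$

For $\gamma=1$, condition (2.1) just says that $\nu(m)\le\tau^2(1+m)$.

The parameter $\theta$ ranges over a compact set $\Theta\subset(0,\infty)^3$ with $\varrho:=\max_\Theta(\lambda a_1+b_1)<1$. Any positive $\theta$ with $a_1+b_1<1$ is covered by taking $\lambda$ close to one. The letters $c,C$ denote positive constants that may change from line to line.

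**2.1 Example.** The two operators fitted by Weiß and Zhu have the counting series $\mathrm{Poi}(m)$ and $\lfloor m\rfloor+\mathrm{Bin}(1,m-\lfloor m\rfloor)$. The second one gives their binomial multiplicative operator. Both families increase stochastically in $m$, so $d_W(H_m,H_{m'})=|m-m'|$. Both satisfy (2.1) with some constant $\tau^*=\tau^*(\gamma)$. We always assume that $\tau>\tau^*$.

**2.2 Remark.** A restriction such as (2.1) is needed for identifiability. If $\phi$ is a non-degenerate pgf with mean one, then $(G\circ\phi,H)$ and $(G,\phi\circ H)$ generate the same process with different values of $\sigma^2$. The variance of $\phi\circ H_m$ is at least of order $m^2$. Condition (2.1) excludes such operators, and it also excludes the negative-binomial one.

We realize (1.1) by taking $Z_{tj}$ as the $U_{tj}$-quantile of $H_{M_t}$, with i.i.d. uniform variables $U_{tj}$. Let $\mathcal F_t$ be generated by all $\epsilon_s$ and $U_{sj}$ with $s\le t$. The quantile coupling attains $d_W$, so two solutions driven by the same variables satisfy

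$$
E|X_t-X_t'|\le\lambda\,E|M_t-M_t'|,\qquad E|M_{t+1}-M_{t+1}'|\le\varrho\,E|M_t-M_t'|. \tag{2.3}
$$

Thus, solutions started from a fixed value at time $-k$ converge in $L^1$ as $k\to\infty$. This is the usual backward iteration (Wu and Shao, 2004). The limit is a stationary and ergodic solution with $E[M_t]=a_0/(1-a_1-b_1)$. We observe $X_1,\ldots,X_n$ from this solution.

Put $A_t=a_1\epsilon_t+b_1$, and define

$$
\kappa=\kappa(\theta,G)=\sup\{u\ge1:\ E[A_t^u]\le1\}\in(1,\infty].
$$

This index is finite if and only if $P(A_t>1)>0$, and then $E[A_t^\kappa]=1$. We call a set $\mathcal K$ of pairs $(\theta,G)$ with $\theta\in\Theta$ *regular* if $\kappa$, $1/p_0$ and each moment of $\epsilon_t$ are bounded on $\mathcal K$.

For real-valued linear recursions, $\kappa$ is the tail index of Kesten (1973) and Goldie (1991). We need corresponding bounds for counts that are uniform in the operator.

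**2.3 Proposition.** *Let $\mathcal K$ be regular. Uniformly over $\mathcal K\times\mathcal H$,*

$$
P(M_t>x)\ge c\,x^{-\kappa}\qquad(x\ge1). \tag{2.4}
$$

*If $f:(0,\infty)\to[0,1]$ is $1$-Lipschitz and $\pi:=E[f(M_t)]\ge1/n$, where $n\ge2$, then*

$$
P\Big(\sum_{n/2<t\le n}f(M_t)<\frac{n\pi}{4}\Big)\le\frac{C\log n}{n\pi}. \tag{2.5}
$$

**Proof:** Let $\mathcal E$ be generated by all innovations. Put $\zeta_t=X_t-\epsilon_tM_t$ and $\Pi_k=A_{-1}\cdots A_{-k}$, with $\Pi_0=1$. Iterating $M_{t+1}=a_0+A_tM_t+a_1\zeta_t$ gives

$$
M_0=Y_0+a_1\sum_{k\ge1}\Pi_{k-1}\zeta_{-k},\qquad Y_0=a_0\sum_{k\ge0}\Pi_k,
$$

because the remainder $\Pi_kM_{-k}$ tends to zero in $L^1$. Define $Y_t$ by shifting time.

Given $\mathcal E$, the $\zeta_t$ are martingale differences. So $E[M_t\mid\mathcal E]=Y_t$, and (2.1) gives $E[\zeta_t^2\mid\mathcal E]\le C\epsilon_tY_t$. Since $a_1\epsilon_{-k}\Pi_{k-1}Y_{-k}\le\Pi_kY_{-k}\le Y_0$, we get

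$$
V[M_0\mid\mathcal E]\le C\sum_{k\ge1}\Pi_{k-1}^2\epsilon_{-k}Y_{-k}\le C\,Y_0\sum_{k\ge1}\Pi_{k-1}\le C\,Y_0^2.
$$

By the Paley–Zygmund inequality, $P(M_0>Y_0/2\mid\mathcal E)\ge c$. For (2.4), it therefore suffices to show that $P(\sup_k\Pi_k>y)\ge cy^{-\kappa}$ for $y\ge1$.

Let $\tilde E$ refer to i.i.d. innovations with probabilities $p_l(a_1l+b_1)^\kappa$, and put $\xi=\log A_0$. Convexity of $u\mapsto E[A_0^u]$ gives $\tilde E[\xi]\ge(1-\varrho)/(\kappa-1)$. Also, $\tilde E[(\xi^+)^2]\le E[A_0^{\kappa+2}]\le C$.

By Lorden (1970), the mean overshoot of a random walk with such steps over any non-negative level is at most $\tilde E[(\xi^+)^2]/\tilde E[\xi]$. With $T=\inf\{k:\Pi_k>y\}$, a change of measure and Jensen's inequality give $P(T<\infty)=\tilde E[\Pi_T^{-\kappa}]\ge cy^{-\kappa}$.

For (2.5), apply (2.3) to a solution restarted at time $0$ from an independent copy of $M_0$. This shows that $|\mathrm{Cov}[f(M_0),f(M_k)]|\le\min\{\pi,C\varrho^k\}$. So the sum has variance at most $Cn\pi\log n$, and Chebyshev's inequality applies. #

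**2.4 Proposition.** *Let $u\in(1,\infty)$ with $u\le\kappa$, and let $H\in\mathcal H$. Suppose that $\|Z-m\|_u\le C_0m^\alpha$ for $Z\sim H_m$ and $m\ge a_0$, where $0\le\alpha<1$. Then $P(M_t>x)\le Cx^{-u}$ for $x>0$, where $C$ depends only on $\theta,G,u,\alpha,C_0$.*

**Proof:** Given $M_0=m\ge a_0$, Minkowski's inequality gives

$$
\|M_1\|_v\le\|A_0\|_v\,m+Cm^\alpha\qquad(1\le v\le u). \tag{2.6}
$$

Take $v=\max\{1,u-1+\alpha\}<u$. Then $\|A_0\|_v<1$, so $E[M_1^v\mid M_0=m]\le(1-c)m^v+C$. Iterating from a fixed value and using Fatou's lemma, we obtain $E[M_0^v]\le C$. With exponent $u$, inequality (2.6) gives $E[M_1^u\mid M_0=m]\le m^u+Cm^v$.

Now put $g(m)=\min\{m,x\}^u$, and consider the drift $E[g(M_1)\mid M_0=m]-g(m)$. It is at most $Cm^v$ for $m<x$, and at most $0$ for $m\ge x$.

If $x$ is large and $x\le m\le x/\sqrt{b_1}$, then $\epsilon_0=0$ implies $M_1\le b_1^{1/4}x$. On this interval, the drift is thus at most $-p_0(1-b_1^{u/4})x^u$. The drift has stationary mean zero, so $P(x\le M_0\le x/\sqrt{b_1})\le Cx^{-u}$. Summing over consecutive intervals of this form proves the claim. #

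## 3 A Lower Bound for the Innovations' Variance

We shall move a small part of the innovations' variance into the operator, in such a way that the conditional distribution of $X_t$ is unchanged unless $M_t$ is very large. We do this at innovation pgfs $G_0$ of two types.

* **(U)** All $p_l$ are positive, and $\sum_lp_lu_l^2<\infty$. Here $u_l=\big((l+1)p_{l+1}+(l-1)p_{l-1}\big)/p_l$ and $p_{-1}=0$.
* **(B)** The support is $\{0,\ldots,L\}$, and $G_0'$ has a zero outside the closed unit disc.

The distribution $\mathrm{Poi}(1)$ satisfies (U), with $u_l=1+l(l-1)$. So do the zero-inflated Poisson and negative-binomial distributions with mean one.

### 3.1 Deforming the Innovations' Distribution

We write KL for the Kullback–Leibler divergence. The proof of the next lemma uses the homotopy method of Moser (1965).

**3.1 Lemma.** *Let $G_0$ satisfy (U) or (B). There are $s_0>0$, $R_1>1$, innovation pgfs $G_s$ with the same support as $G_0$, and functions $\psi_{s,r}$ with the following properties. Each $\psi_{s,r}$ is holomorphic on $|z|\le R_1$ with real Taylor coefficients, and for $0\le r,r'\le s\le s_0$:*

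*(a) $|\sigma^2(G_s)-\sigma^2(G_0)|\ge cs$ and $\mathrm{KL}(G_0\,\|\,G_s)\le Cs^2$.*

*(b) $G_s(\psi_{s,r}(z))=G_r(z)$ whenever $z$ and $\psi_{s,r}(z)$ lie in the closed unit disc.*

*(c) $\psi_{s,s}(z)=z$, $\psi_{s,r}(1)=\psi_{s,r}'(1)=1$, and $|\psi_{s,r}-\psi_{s,r'}|\le C|r-r'|$ on $|z|\le R_1$.*

**Proof:** In both cases, we construct polynomials $F_s$ with $F_s(1)=F_s'(1)=1$ and

$$
\partial_sF_s=F_s'\,v_s. \tag{3.1}
$$

The function $v_s$ will be smooth in $s$, holomorphic on a disc $|z|\le R$ with $R>1$, real on the real axis, and zero at $z=1$.

*Case (U).* Put $F_s(z)=z+s(1-z)^2$ and $G_s=G_0\circ F_s$. For small $s$, (3.1) holds with $v_s=(1-z)^2/F_s'$ and $R=2$. Moreover, $\sigma^2(G_s)=\sigma^2(G_0)+2s$.

A variable with pgf $G_s$ is a sum of $\epsilon$ terms, where $\epsilon\sim G_0$, and each term equals $0,1,2$ with probabilities $s,1-2s,s$. Keeping only the outcomes in which at most one term differs from $1$, we find that its probabilities satisfy $p_l(s)\ge p_l(1-2s)^l(1+su_l)$. Since $\sum_llp_l=1$ and $\sum_lp_lu_l=2$,

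$$
\mathrm{KL}(G_0\,\|\,G_s)\le-\log(1-2s)-2s+\frac{s^2}{2}\sum_lp_lu_l^2\le Cs^2.
$$

*Case (B).* Choose $R>1$ such that $G_0'$ has no zero in $1<|z|\le R$. Consider real polynomials $G$ of degree $L$ near $G_0$ with $G(1)=G'(1)=1$. Let $Q_G$ be the monic polynomial whose zeros, with multiplicity, are those of $G'$ in $|z|<R$. Its coefficients are real. They are analytic in $G$, because the power sums of these zeros are contour integrals over $|z|=R$.

By (B), $Q_G$ has degree at most $L-2$. So the differential equation

$$
\partial_sG_s=(1-z)^2\,Q_{G_s}
$$

has a local solution within this set of polynomials. For small $s$, all coefficients of $G_s$ are positive and differ from those of $G_0$ by $O(s)$. This gives the bound on KL. Further, $\sigma^2(G_s)=G_s''(1)$ has derivative $2Q_{G_0}(1)$ at $s=0$, which is non-zero because $G_0'(1)=1$.

Now (3.1) holds with $F_s=G_s$ and $v_s=(1-z)^2Q_{G_s}/G_s'$. The zeros of the denominator in $|z|\le R$ cancel.

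*The maps $\psi_{s,r}$.* Fix $R_1\in(1,R)$, and solve

$$
\partial_s\psi_{s,r}(z)=-v_s(\psi_{s,r}(z)),\qquad\psi_{r,r}(z)=z.
$$

If $s_0$ is small, the solution exists on a neighbourhood of $|z|\le R_1$, is holomorphic in $z$, and is Lipschitz in $r$. By (3.1), $F_s\circ\psi_{s,r}$ does not depend on $s$, so it equals $F_r$. This gives (b). Finally, $v_s(1)=0$ gives $\psi_{s,r}(1)=1$, and differentiating $F_s\circ\psi_{s,r}=F_r$ gives $\psi_{s,r}'(1)=1$. #

The function $\psi_{s,r}$ may have negative coefficients, so it cannot be absorbed into the operator directly. We first compose it with a pgf that has a thin polynomial tail. For fixed $q\ge4$ and $\eta\in[0,1]$, let

$$
B_\eta(z)=z+\eta\sum_{j\ge2}j^{-q}\,(z^j-jz+j-1).
$$

This is a pgf with mean one, and its coefficients satisfy

$$
c\,\eta\,(1+j)^{-q}\le[z^j]B_\eta\le C\,(1+j)^{-q}\qquad(j\ge0). \tag{3.2}
$$

**3.2 Lemma.** *There are $c_1,C>0$, not depending on $s\le s_0$, such that*

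$$
\tilde B_\eta:=\psi_{s,\,s-c_1\eta}\circ B_\eta
$$

*is a pgf with mean one for $0\le\eta\le\min\{1,s/c_1\}$. If $N$ has pgf $B_\eta$ or $\tilde B_\eta$, then $E|N-1|^u\le C\eta$ for $1\le u\le q-2$. Both families are $C$-Lipschitz in $\eta$ with respect to $d_W$.*

**Proof:** Let $\psi_k(r)$ be the $k$-th Taylor coefficient of $\psi_{s,r}$. By Lemma 3.1(c) and Cauchy's estimate,

$$
|\psi_k(r)-\psi_k(r')|\le CR_1^{-k}|r-r'|,\qquad\psi_k(s)=\mathbb 1\{k=1\}. \tag{3.3}
$$

If $k\ge1$ independent counts add up to $j$, then one of them is at least $j/k$. Conditioning on the others and using (3.2), we get

$$
[z^j]B_\eta^k\le k\sup_{i\ge j/k}\,[z^i]B_\eta\le Ck^{q+1}(1+j)^{-q}.
$$

Together with (3.3), this gives $|[z^j](\tilde B_\eta-B_\eta)|\le Cc_1\eta(1+j)^{-q}$.

For small $c_1$, it follows from (3.2) that each coefficient of $\tilde B_\eta$ lies between $1/2$ and $3/2$ times that of $B_\eta$. Since $\tilde B_\eta(1)=\tilde B_\eta'(1)=1$, it is a pgf with mean one. The moment bound is immediate for $B_\eta$, and it carries over to $\tilde B_\eta$.

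For the last claim, use the norm $|f|_*=\sum_j(1+j)\,|[z^j]f|$. It is submultiplicative, it dominates $d_W$ on differences of pgfs, and it equals $1+k$ at a pgf with mean $k$. Clearly $|B_\eta-B_{\eta'}|_*\le C|\eta-\eta'|$. Telescoping gives $|B_\eta^k-B_{\eta'}^k|_*\le Ck^2|\eta-\eta'|$. Summing over $k$ with the help of (3.3) yields $|\tilde B_\eta-\tilde B_{\eta'}|_*\le C|\eta-\eta'|$. #

### 3.2 Two Nearly Indistinguishable CMEMs

**3.3 Theorem.** *Let $\theta\in\Theta$, let $G_0$ satisfy (U) or (B), and let $G_s$ be as in Lemma 3.1. Let $H^*$ be the Poisson or the binomial operator. Fix $u\in(1,\infty)$ with $u\le\kappa(\theta,G_0)$.*

*For every small $s>0$, there are $H^{(0)},H^{(1)}\in\mathcal H$ within total variation distance $Cs$ of $H^*$, uniformly in $m$, with the following property. The distributions $P_0^n,P_1^n$ of $(X_1,\ldots,X_n)$ in the stationary models $(\theta,G_0,H^{(0)})$ and $(\theta,G_s,H^{(1)})$ satisfy*

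$$
d_{TV}(P_0^n,P_1^n)\le C\big(n\,s^{2+u/\gamma}\big)^{1/2}+C\varrho^n. \tag{3.4}
$$

*In particular, take $s=\delta\,n^{-\gamma/(2\gamma+u)}$ with $\delta\in(0,1]$, and let $\sigma_0^2,\sigma_1^2$ be the two innovation variances. Then*

$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \max_{i=0,1}\ P_i^n\Big(|T_n-\sigma_i^2|\ge c\,\delta\,n^{-\gamma/(2\gamma+u)}\Big)\ge\frac12-C\delta, \tag{3.5}
$$

*where the infimum is over all estimators. The constants do not depend on $n$, $s$ or $\delta$.*

If $\kappa<\infty$, we take $u=\kappa$. If $\kappa=\infty$, then $u$ is arbitrary, so no polynomial rate is attainable uniformly.

**Proof:** Take $q=\max\{2\gamma,u\}+2$. With a constant $\eta_0\in(0,1]$ to be chosen below, define

$$
\eta(m)=\min\{s/c_1,\ \eta_0(1+m)^{-\gamma}\},\qquad r(m)=s-c_1\eta(m),
$$

$$
H_m^{(0)}=B_{\eta(m)}\circ H_m^*,\qquad H_m^{(1)}=\tilde B_{\eta(m)}\circ H_m^*.
$$

*Step 1: Both operators belong to $\mathcal H$.* A variable with pgf $H_m^{(i)}$ has the form $Z=\sum_{j\le N}Z_j^*$, with $N$ as in Lemma 3.2 and independent $Z_j^*\sim H_m^*$. It has mean $m$, and $P(N\ne1)\le Cs$ gives the total variation bound. By Minkowski's inequality, for $1\le v\le q-2$,

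$$
\|Z-m\|_v\le m\,\|N-1\|_v+\|N\|_v\,\|Z_1^*-m\|_v. \tag{3.6}
$$

For $v=2\gamma$, the right-hand side is at most $(\tau^*+C\eta_0^{1/(2\gamma)})\sqrt{1+m}$.

For $m<m'$, change first the distribution of $N$ and then that of the summands. This gives

$$
d_W(H_m^{(i)},H_{m'}^{(i)})\le Cm\,|\eta(m)-\eta(m')|+|m-m'|\le(1+C\eta_0)\,|m-m'|.
$$

So (2.1) and (2.2) hold if $\eta_0$ is small. We fix such an $\eta_0$, independently of $s$.

*Step 2: The tail in model 0.* With $v=u$, (3.6) gives $\|Z-m\|_u\le Cm^\alpha$ for $m\ge a_0$, where $\alpha=\max\{1/2,\,1-\gamma/u\}$. By Proposition 2.4, $P_0(M_t>x)\le Cx^{-u}$, uniformly in $s$.

*Step 3: The conditional distributions.* Given $M_t=m$, the pgf of $X_t$ in model 0 is $G_0\circ H_m^{(0)}$. By Lemma 3.1(b), its pgf in model 1 is

$$
G_s\circ\psi_{s,r(m)}\circ B_{\eta(m)}\circ H_m^*=G_{r(m)}\circ H_m^{(0)}.
$$

The two distributions arise by applying the same Markov kernel to $G_0$ and $G_{r(m)}$. Their divergence is therefore at most $\mathrm{KL}(G_0\,\|\,G_{r(m)})\le Cs^2$. It is zero if $(1+m)^\gamma\le c_1\eta_0/s$, because then $r(m)=0$.

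*Step 4: The samples.* Start both models at time $-n$, with $M_{-n}$ drawn from the stationary distribution of model 0. In both models, $M_t$ is the same function of $M_{-n}$ and the past counts. By the chain rule and Steps 2 and 3, the divergence between the two distributions of $(M_{-n},X_{-n},\ldots,X_n)$ is at most

$$
C\,n\,s^2\,P_0\big(M_t>c\,s^{-1/\gamma}\big)\le C\,n\,s^{2+u/\gamma}.
$$

By (2.3), the counts $X_1,\ldots,X_n$ of model 1 agree with those of its stationary version, except on an event of probability at most $C\varrho^n$. Pinsker's inequality now gives (3.4).

Finally, $|\sigma_1^2-\sigma_0^2|\ge cs$ by Lemma 3.1(a). So the two events $\{|T_n-\sigma_i^2|<cs/2\}$ are disjoint, and the two error probabilities add up to at least $1-d_{TV}(P_0^n,P_1^n)$. This is Le Cam's two-point argument, and it proves (3.5). #

## 4 Parameter Estimation without Specifying the Operator

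In this section, $\mathcal K$ is a regular set. All constants and all statements in probability are uniform over $\mathcal K\times\mathcal H$.

### 4.1 Estimation of the Conditional Means

We use the first half of the sample to estimate $\theta$ by weighted least squares, in the spirit of Aknouche and Francq (2023). A proof is included because we need uniformity in $H$. Fix $\beta$ with $\bar b:=\max_\Theta b_1<\beta<1$, and put

$$
m_t(\theta)=\frac{a_0}{1-b_1}+a_1\sum_{j=1}^{t-1}b_1^{j-1}X_{t-j},\qquad W_t=1+\sum_{j=1}^{t-1}\beta^jX_{t-j}.
$$

Let $\tilde\theta$ minimize $\sum_{t\le n/2}(X_t-m_t(\vartheta))^2/W_t^2$ over $\vartheta\in\Theta$. For $t>n/2$, the fitted mean $\tilde M_t=m_t(\tilde\theta)$ is $\mathcal F_{t-1}$-measurable.

**4.1 Proposition.** *We have $\tilde\theta-\theta=O_P(n^{-1/2})$ and*

$$
\max_{n/2<t\le n}|\tilde M_t/M_t-1|=O_P(n^{-1/2}\log n).
$$

**Proof:** Fix a large $K$, and work on the event $\{M_1\le K\}\in\mathcal F_0$, whose probability tends to one as $K\to\infty$. Constants may depend on $K$. On this event, $|M_t-m_t(\theta)|\le C\beta^t$, $M_t\le CW_t$, and $V[X_t\mid\mathcal F_{t-1}]\le CW_t^2$.

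Put $\Delta=\tilde\theta-\theta$, $e_t=X_t-m_t(\theta)$ and $D_t=m_t(\tilde\theta)-m_t(\theta)$. With sums over $t\le n/2$, the definition of $\tilde\theta$ gives

$$
\sum_tD_t^2/W_t^2\le2\sum_te_tD_t/W_t^2. \tag{4.1}
$$

We have $D_t=d_0+\sum_{j=1}^{t-1}d_jX_{t-j}$ with $|d_j|\le C|\Delta|(1+j)\bar b^{\,j}$. Since $X_{t-j}\le\beta^{-j}W_t$, the sum $\sum_{t>j}e_tX_{t-j}/W_t^2$ has $L^2$-norm at most $C\beta^{-j}\sqrt n$. Likewise, $\sum_te_t/W_t^2$ has $L^2$-norm at most $C\sqrt n$. So the right-hand side of (4.1) is $|\Delta|\,O_P(\sqrt n)$.

For the left-hand side, call $t\le n/2-3$ *good* if $W_t\le K$, $1\le X_t\le K'$, and $X_{t+1}=X_{t+2}=0$. With $\xi_i=(1,X_i,m_i(\theta))$, we have $\xi_i\cdot\Delta=D_{i+1}-\tilde b_1D_i$. For good $t$, the matrix with rows $\xi_t,\xi_{t+1},\xi_{t+2}$ has bounded entries. Its determinant has modulus

$$
X_t\big((1-b_1)\,m_{t+1}(\theta)-a_0\big)\ge a_1(1-b_1).
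$$

Since $W_t,\ldots,W_{t+3}$ are bounded too, it follows that $\sum_{i=t}^{t+3}D_i^2/W_i^2\ge c|\Delta|^2$.

It remains to count the good times. As $E[W_t]$ is bounded, at least half of all $t\le n/2$ have $W_t\le K$, with a probability tending to one as $K\to\infty$. For such $t$,

$$
P(X_t\ge1\mid\mathcal F_{t-1})\ge\frac{M_t^2}{E[X_t^2\mid\mathcal F_{t-1}]}\ge c,\qquad P(X_t>K'\mid\mathcal F_{t-1})\le\frac{C}{K'}.
$$

Two zeros follow with conditional probability at least $p_0^2$. So for large $K'$, such a $t$ is good with conditional probability at least $c$. The conditionally centred indicators are uncorrelated at lags of three or more, so their sum is $O_P(\sqrt n)$. Hence there are at least $cn$ good times with high probability, and (4.1) gives $\Delta=O_P(n^{-1/2})$.

For the second claim, let $\ell=\lceil2\log n/\log(1/\bar b)\rceil$. In $\tilde M_t$ and $M_t$, the intercepts and the coefficients of $X_{t-1},\ldots,X_{t-\ell}$ agree up to factors $1+O_P(n^{-1/2}\log n)$. All other terms together are at most $C\bar b^{\,\ell}(M_1+X_1+\cdots+X_n)=O_P(n^{-1})$. Since $M_t\ge a_0$, the claim follows. #

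### 4.2 Rate-Optimal Estimation of $\sigma^2$

If $M_t$ is large, then $X_t/M_t$ is close to the integer $\epsilon_t$. So let $\hat\epsilon_t$ be an integer nearest to $X_t/\tilde M_t$.

For $x\in\{1,2,4,\ldots\}$, put $k(x)=\lceil x^{2\gamma}\rceil$. Let $\hat x$ be the largest such $x$ for which $\tilde M_t>x$ holds at $k(x)$ or more times $t\in(n/2,n]$. Define $\hat\sigma^2$ as the mean of $(\hat\epsilon_t-1)^2$ over the first $k(\hat x)$ of these times. If no $x$ qualifies, put $\hat\sigma^2=0$. This estimator does not use $\kappa$.

**4.2 Theorem.** *If $\mathcal K$ is regular, then $\hat\sigma^2-\sigma^2=O_P\big(n^{-\gamma/(2\gamma+\kappa)}\big)$ uniformly over $\mathcal K\times\mathcal H$, where $\kappa=\kappa(\theta,G)$.*

**Proof:** Let $E_n$ be the event that $|M_t/\tilde M_t-1|\le n^{-1/3}$ and $\epsilon_t\le n^{1/3}/4$ for all $t\in(n/2,n]$. By Proposition 4.1 and the bound on $E[\epsilon_t^4]$, we have $P(E_n)\to1$.

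Let $x_n$ be the largest power of two not exceeding $c_0n^{1/(2\gamma+\kappa)}$. Apply Proposition 2.3 to $f(m)=\min\{1,(m-2x_n)^+\}$. If $c_0$ is small, then $n\pi/4\ge k(x_n)$. Hence $P(\hat x\ge x_n)\to1$.

Put $\omega_t=X_t/M_t-\epsilon_t$. On $E_n$, we have $|X_t/\tilde M_t-\epsilon_t|\le2|\omega_t|+1/4$. So $\hat\epsilon_t=\epsilon_t$ if $|\omega_t|<1/8$, and $|\hat\epsilon_t-\epsilon_t|\le8|\omega_t|$ otherwise. In both cases,

$$
|(\hat\epsilon_t-1)^2-(\epsilon_t-1)^2|\le C(1+\epsilon_t)\,|\omega_t|^{2\gamma}.
$$

By (2.1) and Minkowski's inequality, the right-hand side has conditional mean at most $CM_t^{-\gamma}$, given $\mathcal F_{t-1}$.

Let $I_t(x)$ indicate that $t$ is among the first $k(x)$ times in $(n/2,n]$ with $\tilde M_t>x$. These indicators are predictable, and their sum is at most $k(x)$. Define

$$
R(x)=\frac1{k(x)}\Big|\sum_tI_t(x)\big((\epsilon_t-1)^2-\sigma^2\big)\Big|+\frac C{k(x)}\sum_tI_t(x)\,\mathbb 1\{M_t>x/2\}\,(1+\epsilon_t)|\omega_t|^{2\gamma}.
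$$

The first sum is a martingale, so $E[R(x)]\le Ck(x)^{-1/2}+Cx^{-\gamma}\le Cx^{-\gamma}$.

On $E_n\cap\{\hat x\ge x_n\}$, we have $|\hat\sigma^2-\sigma^2|\le R(\hat x)\le\sum_{i\ge0}R(2^ix_n)$. The last sum has mean at most $Cx_n^{-\gamma}$. #

**4.3 Corollary.** *Let $G_0$ satisfy (U) or (B), and let $\theta_0\in\Theta$ with $\kappa(\theta_0,G_0)<\infty$. For small $s_0$, the curve $\{(\theta_0,G_s):0\le s\le s_0\}$ is regular. Let $\mathcal K$ be any regular set containing it, and put $r_n=n^{-\gamma/(2\gamma+\kappa(\theta,G))}$. Then*

$$
\lim_{x\to\infty}\ \limsup_n\ \sup_{\mathcal K\times\mathcal H}P\big(|\hat\sigma^2-\sigma^2|>x\,r_n\big)=0,
$$

$$
\lim_{x\to0}\ \liminf_n\ \inf_{T_n}\ \sup_{\mathcal K\times\mathcal H}P\big(|T_n-\sigma^2|>x\,r_n\big)\ge\tfrac12.
$$

**Proof:** Replacing $G_0$ by $G_s$ changes $E[A_t^v]$ by $O(s)$, locally uniformly in $v\ge1$. This is clear under (B). Under (U), the new innovation is at most $2\epsilon$, and it differs from $\epsilon$ with conditional probability at most $2s\epsilon$.

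The map $v\mapsto E[A_t^v]$ has a positive derivative at $\kappa$. So $\kappa(\theta_0,G_s)=\kappa(\theta_0,G_0)+O(s)$, and the curve is regular. In Theorem 3.3, we have $s\log n\to0$, so the values of $r_n$ in the two models are asymptotically equal. Now apply Theorems 3.3 and 4.2. #

### 4.3 Root-$n$ Estimation for Bounded Innovations

We now show that the condition on the zeros in (B) cannot be dropped. Let $G_0$ have support $\{0,\ldots,L\}$, and let all zeros of $G_0'$ lie in the open unit disc. They are non-zero because $p_1>0$. So the distinct zeros can be written as $e^{w_i}$ with $\operatorname{Re}w_i<0$.

Let $\Omega$ be a union of small open discs around the $w_i$. We choose them such that their closures are disjoint, lie in $\operatorname{Re}w<0$, and contain no other zero of $G_0'\circ\exp$. Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\Omega$, with the supremum norm $\|\cdot\|$. Let $\mathcal P$ be the affine space of complex polynomials $F$ of degree at most $L$ with $F(1)=F'(1)=1$.

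The next lemma recovers $F$ from $F\circ h$ without knowledge of $h$. It is a special case of the versal unfolding of critical points (Arnold et al., 1985), and we give a direct proof.

**4.4 Lemma.** *There are $\delta,C>0$ and a bounded map $\Psi:\mathcal B\to\mathcal P$ with the following property. Let $f=F\circ h$, where $F\in\mathcal P$, $|F-G_0|<\delta$ and $\|h-\exp\|<\delta$. Then $\Psi(f)=F$, the derivative $D\Psi(f)$ exists and has norm at most $C$, and*

$$
|\Psi(g)-\Psi(f)-D\Psi(f)[g-f]|\le C\,\|g-f\|^2\qquad\text{for all }g\in\mathcal B. \tag{4.2}
$$

**Proof:** The map $(F,h)\mapsto F\circ h$ from $\mathcal P\times\mathcal B$ to $\mathcal B$ is holomorphic. Its derivative at $(G_0,\exp)$ is

$$
(T,\chi)\mapsto T\circ\exp+(G_0'\circ\exp)\,\chi,
$$

where $T=(1-z)^2Q$ with $\deg Q\le L-2$, and $\chi\in\mathcal B$.

We claim that this derivative is bijective. Given $g\in\mathcal B$, a preimage exists precisely when $g-T\circ\exp$ vanishes at each $w_i$ at least to the order of $G_0'\circ\exp$. Since $e^{w_i}\ne1$, these are $L-1$ Hermite interpolation conditions on $Q$. They determine $Q$ uniquely, and $\chi$ is then obtained by division.

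By the inverse function theorem, there is a bounded holomorphic local inverse on some ball of radius $2\rho$ around $G_0\circ\exp$. Let $\Psi$ be its first component, and put $\Psi=G_0$ outside this ball. Choose $\delta$ so small that the pairs $(F,h)$ in the statement lie in the range of the local inverse, and $f$ lies in the ball of radius $\rho$.

Cauchy's estimates bound $D\Psi(f)$ and give (4.2) for $\|g-f\|\le\rho/2$. For all other $g$, (4.2) holds because $\Psi$ and $D\Psi(f)$ are bounded. #

**4.5 Theorem.** *Let $G_0$ have support $\{0,\ldots,L\}$, and let all zeros of $G_0'$ lie in the open unit disc. Let $\mathcal K$ be a regular set in which every $G$ has degree at most $L$ and satisfies $|G-G_0|<\delta$. Then there is an estimator $\hat G$ with $\hat G-G=O_P(n^{-1/2})$, uniformly over $\mathcal K\times\mathcal H$. In particular, $\hat G''(1)-\sigma^2=O_P(n^{-1/2})$.*

**Proof:** For $w\in\Omega$, put $h_{m,y}(w)=H_m(e^{w/y})$ and $f_{m,y}=G\circ h_{m,y}$. Then $E[e^{wX_t/y}\mid\mathcal F_{t-1}]=f_{M_t,y}(w)$. The map $x\mapsto e^{wx}$ is $|w|$-Lipschitz on $[0,\infty)$, and $|G'|\le1$ on the unit disc. So (2.1) and (2.2) give

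$$
\|h_{m,y}-\exp\|\le C\,\frac{\sqrt{1+m}+|m-y|}{y},\qquad\|f_{m,y}-f_{y,y}\|\le C\,\frac{|m-y|}{y}.
$$

Fix $y_*\ge2$ such that the first bound is below $\delta$ whenever $y\ge y_*$ and $|m-y|\le1$. For these $m$ and $y$, we have $\Psi(f_{m,y})=G=\Psi(f_{y,y})$. Hence (4.2) yields

$$
|D\Psi(f_{y,y})[f_{m,y}-f_{y,y}]|\le C\,|m-y|^2. \tag{4.3}
$$

So pooling nearby values of $M_t$ causes only a second-order bias.

By (2.4) and Markov's inequality, there is $y^*$ with $P(y_*+2\le M_t\le y^*-2)\ge c$. Split $[y_*,y^*)$ into $J=\lceil n^{1/3}\rceil$ intervals of equal length, with left endpoints $y_j$. Let $\mathcal T_j$ be the set of $t\in(n/2,n]$ for which $\tilde M_t$ falls into the $j$-th interval. Put $N_j=|\mathcal T_j|$ and $N=\sum_jN_j$. Omitting empty intervals, define

$$
\hat f_j(w)=\frac1{N_j}\sum_{t\in\mathcal T_j}e^{wX_t/y_j},\qquad\hat G=\frac1N\sum_jN_j\,\Psi(\hat f_j).
$$

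Taking real parts of the coefficients of $\hat G$ can only reduce its error.

By (2.5) and Proposition 4.1, the following holds with probability tending to one: $N\ge cn$, and $|M_t-y_j|\le Cn^{-1/3}$ for all $j$ and $t\in\mathcal T_j$. Write $g_j=f_{y_j,y_j}$ and $N_j(\hat f_j-g_j)=S_j+S_j^\circ$, where

$$
S_j(w)=\sum_{t\in\mathcal T_j}\big(e^{wX_t/y_j}-f_{M_t,y_j}(w)\big),\qquad S_j^\circ=\sum_{t\in\mathcal T_j}(f_{M_t,y_j}-g_j).
$$

By (4.2),

$$
N(\hat G-G)=\sum_jD\Psi(g_j)[S_j]+\sum_jD\Psi(g_j)[S_j^\circ]+O\Big(\sum_j\frac{\|S_j\|^2+\|S_j^\circ\|^2}{N_j}\Big).
$$

The first sum is a martingale in $t$ with bounded increments, so it is $O_P(\sqrt n)$. On the above event, the second sum is $O(n^{1/3})$ by (4.3), and also $\sum_j\|S_j^\circ\|^2/N_j=O(n^{1/3})$.

It remains to bound $\|S_j\|^2/N_j$. For fixed $w$ with $\operatorname{Re}w\le0$, stop the martingale $S_j(w)$ at the $2^{i+1}$-th visit to the $j$-th interval. This gives

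$$
E\big[\,|S_j(w)|^2/N_j\,;\ 2^i\le N_j<2^{i+1}\big]\le C.
$$

Summing over $i$, we obtain $E[\,|S_j(w)|^2/N_j\,;\,N_j\ge1]\le C\log n$. By Cauchy's formula on slightly larger circles, the same bound holds with $\|S_j\|$ in place of $|S_j(w)|$. So $\sum_j\|S_j\|^2/N_j=O_P(n^{1/3}\log n)$, and altogether $N(\hat G-G)=O_P(\sqrt n)$. #

**4.6 Corollary.** *Let $G_0$ have support $\{0,\ldots,L\}$, and let $\theta\in\Theta$ with $La_1+b_1>1$. Consider innovation distributions on $\{0,\ldots,L\}$. Then $\sigma^2$ can be estimated at rate $n^{-1/2}$, uniformly over $\mathcal H$ and some neighbourhood of $G_0$, if and only if all zeros of $G_0'$ lie in the open unit disc.*

**Proof:** Small neighbourhoods of $G_0$ are regular, so sufficiency follows from Theorem 4.5. Conversely, suppose that $G_0'$ has a zero of modulus at least one. For $\rho<1$ close to one, the pgf with derivative $G_0'(\rho z)/G_0'(\rho)$ has mean one, is close to $G_0$, and satisfies (B). Apply Theorem 3.3 at this pgf. #

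## 5 Examples

**5.1 Example.** To obtain $\sigma^2\in(0,1)$, Weiß and Zhu use innovations on $\{0,1,2\}$. Then

$$
G(z)=z+\tfrac12\sigma^2(1-z)^2,
$$

and the only zero of $G'$ is $1-1/\sigma^2$. Suppose that this support is known and that $2a_1+b_1>1$. For $\sigma^2>1/2$, the rate $n^{-1/2}$ is attainable without knowing the operator. For $\sigma^2<1/2$, the optimal rate is $n^{-\gamma/(2\gamma+\kappa)}$.

**5.2 Example.** For support $\{0,\ldots,L\}$, the product of the zeros of $G'$ has modulus $p_1/(Lp_L)$. So (B) holds whenever $p_1>Lp_L$. In particular, a sufficiently small probability at the largest value always rules out the rate $n^{-1/2}$.

**5.3 Example.** The simulation designs in Section 5 of Weiß and Zhu (2024) use either $\mathrm{Poi}(1)$ innovations or three-point innovations with $\sigma^2<1/2$. Thus, Theorem 3.3 applies to all of them. Solving $E[A_t^\kappa]=1$ gives the following values, rounded to one decimal.

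| $(a_1,b_1)$ | $\kappa$ for $\mathrm{Poi}(1)$ innovations | $\kappa$ for three-point innovations |
|---|---|---|
| $(0.40,\,0.20)$ | $4.8$ | $\infty$ (with $\sigma^2=0.4$) |
| $(0.35,\,0.50)$ | $3.1$ | $16.1$ (with $\sigma^2=0.1$) |
| $(0.25,\,0.65)$ | $3.8$ | $9.8$ (with $\sigma^2=0.4$) |

For $\gamma=1$ and finite $\kappa$, the optimal rate is $n^{-1/(\kappa+2)}$, which ranges from about $n^{-1/5}$ to about $n^{-1/18}$. In the design with $\kappa=\infty$, no polynomial rate is attainable uniformly.

## 6 Conclusions and Future Research

Over the operator class $\mathcal H$ and regular parameter sets, the regression parameters of an INGARCH$(1,1)$-CMEM keep the rate $n^{-1/2}$ when the operator is unknown. The innovations' variance behaves differently. Under (U) or (B), its optimal rate is $n^{-\gamma/(2\gamma+\kappa)}$, so no moment condition of the form (2.1) restores the parametric rate. For a known support $\{0,\ldots,L\}$ with $La_1+b_1>1$, the zeros of $G'$ decide whether this loss occurs.

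Several questions remain open. Our proofs cover the order $(1,1)$; for higher orders, $\kappa$ should be replaced by the index of a product of random matrices. The least favourable operators in Section 3 have polynomial tails and need not be stochastically increasing, so smaller classes may allow faster rates. We also have no matching upper bound for $\kappa=\infty$, and no description of the transition in shrinking neighbourhoods of $\sigma^2=1/2$. Finally, the estimators were designed to establish rates, and their finite-sample performance has not been studied.
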